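\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\dep}{\operatorname{dp}}
\newcommand{\hei}{\operatorname{ht}}

\begin{document}
\title{The Memory Cost of Delayed Opacity\\ in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delaying the observations of a system by up to $K$ steps can hide its secret states, but the defender must then remember how long the secret has been exposed.
We study how this memory grows with $K$, in the worst case over fixed nondeterministic systems with $n\ge3$ secret states.
Suppose that the delay may be stretched from $K$ to $\rho K$, and let $1\le k\le n-2$.
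If $\rho>(n-1)/k$, then $K^k$ states suffice, up to a polylogarithmic factor, for a delay observer and, whenever delay $K$ is achievable, for a greedy sensor activation policy.
If $1\le\rho<(n-1)/k$, both need order $K^{k+1}$ states on some system with four observable events.
Without stretching, the optimal size has order $K^{n-1}$.
Giving up the greedy rule lowers this exponent by at most an absolute constant: for $n\ge165$, there is a system on which every maximal policy needs order $K^{n-164}$ states.
\end{abstract}

\section{Introduction}

A partially-observed discrete event system (DES) is opaque if an eavesdropper can never be certain that its state is secret \cite{SH}.
Opacity can be enforced by switching sensors off \cite{CDM} or by holding observations back \cite{FM}.
Wang, Baldi, Yu and Yin \cite{WBYY} combine the two mechanisms in the notion of $K$-delayed opacity.
They verify it with a delay observer, and they extract a maximal sensor activation policy greedily from a variant of the most permissive observer \cite{DL}.
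Their delay counts all events of the system, including unobserved ones, so the defender has to meet a deadline on a clock that it cannot read.
Lower bounds for ordinary opacity \cite{CDM,BMO} concern the size of the system and do not measure the cost of this hidden clock.

We ask how far the two constructions of \cite{WBYY} can be compressed when the system is fixed and $K$ grows.
i) Analysis: how many states does a delay observer need, if it may err by a factor $\rho$?
ii) Synthesis: how many states does a policy need, and does it help to accept a longer delay or to abandon the greedy rule?
Our tools come from two sources.
We attach numbers to a state estimate and exploit their monotonicity, as is done for window games in \cite{HPR}.
From deterministic streaming, we take the simultaneous decrement of Misra and Gries \cite{MG} and the labelling of memory states by extreme letter counts \cite{Ajtai,YW}.
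The streaming results do not settle our questions, because in a DES the counters are also copied and merged by taking maxima.
Moreover, the tight bounds of \cite{YW} concern additive error with a free clock, whereas we need a sharp multiplicative threshold and must pay for the clock.

The contributions are as follows, for nondeterministic systems with $n$ secret states.
For the analysis problem and $1\le k\le n-2$, we show that the threshold stretch for $k$ counters, that is, for $(k+o(1))\log_2K$ bits, is exactly
\[
\rho=(n-1)/k .
\]
Above it, a new forest structure works for every system.
Below it, some system requires a whole additional counter.
For the synthesis problem, we prove the same threshold for greedy policies.
We then treat all solutions of the synthesis problem of \cite{WBYY}, greedy or not.
A feasible instance always has a solution with $O(K^{n-1})$ states, and for $n\ge165$ no algorithm can guarantee an exponent below $n-164$.

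Section II recalls the model.
Sections III and IV treat observers and policies, respectively, and Section V concludes.

\section{Preliminaries}

A system is a nondeterministic finite automaton $G=(X,E,\alpha,X_0)$ with live language $\mathcal L(G)$.
We write $\alpha(s)$ for the set of states reached from $X_0$ by a string $s$, and $|s|_e$ for the number of occurrences of $e$ in $s$.
The observable events form the set $E_o\subseteq E$.
The secret states form the set $X_S$, and $n=|X_S|$.

A \emph{sensor activation policy} $\Omega=(R,\Theta)$ consists of a complete deterministic finite automaton $R=(Q,E,\omega,q_0)$ and a map $\Theta:Q\to2^{E_o}$.
The \emph{decision} $\Theta(\omega(s))$ is the set of events monitored after $s$, and only monitored events may change the state of $R$.
The size of $\Omega$ is $|Q|$.
The \emph{observation} $P_\Omega(s)$ of $s\in\mathcal L(G)$ retains the events that were monitored when they occurred.
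The decision depends only on the observation $w$, and we denote it by $\theta(w)$.
The \emph{full policy} always decides $E_o$.

Let $\Est(w)$ be the union of the sets $\alpha(s)$ with $P_\Omega(s)=w$.
We call $w$, and every string with observation $w$, \emph{revealing} if $\Est(w)\subseteq X_S$.
The definition in \cite{WBYY} can then be phrased as follows.

\begin{definition}[$K$-delayed opacity]
A policy $\Omega$ is $K$-delayed opaque for $G$ if no $s\in\mathcal L(G)$ with $|s|\ge K$ has its $K+1$ longest prefixes all revealing.
\end{definition}

The \emph{exposure} of $s$ is the largest $\ell\le|s|+1$ such that the $\ell$ longest prefixes of $s$ are revealing.
For $x\in\Est(w)$, let $u_w(x)$ be the supremum of the exposures of the strings that have observation $w$ and can reach $x$.
Put $U(w)=\max_xu_w(x)$, and write $U^*(w)$ for its value under the full policy.
Thus $K$-delayed opacity means that $U(w)\le K$ for every observation $w$.

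The vectors $u_w$ obey a recursion.
Given a vector $u$ with domain $S\subseteq X$, an event $e$ and a decision $\theta$, let $S'$ be the set of states reachable from $S$ by a string $\sigma\in e(E\setminus\theta)^*$.
Define $\Gamma(u,e,\theta)$ on $S'$ to be zero if $S'\not\subseteq X_S$, and otherwise by
\begin{equation}\label{gamma}
\Gamma(u,e,\theta)(x')=\sup\{u(x)+|\sigma| : x'\in\alpha(x,\sigma)\},
\end{equation}
where $x\in S$ and $\sigma\in e(E\setminus\theta)^*$.
Each event of a string either adds one to its exposure or resets it to zero, so
\[
u_{we}=\Gamma(u_w,e,\theta(we)).
\]
We include the empty observation by prefixing a fictitious observed event that leads from a fictitious non-secret state to $X_0$.
On vectors with a common domain, $\Gamma$ is monotone, and $\Gamma(u+C,e,\theta)\le\Gamma(u,e,\theta)+C$ for constants $C\ge0$.

Throughout, $K\to\infty$, and implied constants may depend on $G$, $k$ and $\rho$.

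\begin{example}\label{ex1}
Let $1\le k\le n-2$ and $c=n-k-1$.
The system $G_{n,k}$ has secret states $p_0,\dots,p_k,z_1,\dots,z_c$, one non-secret state $o$, and $X_0=\{p_0,\dots,p_k\}$.
Its only unobservable event is $\tau$, and its transitions are
\begin{align*}
\tau&: z_1\to z_2\to\dots\to z_c\to p_0,\\
a&: p_0\to z_1,\quad p_i\to p_i\ \ (i\ge1),\\
b&: p_i\to p_{(i-1)\bmod(k+1)},\\
g&: p_0\to p_i\ \ (0\le i\le k),\\
r&: x\to o\ \ (x\in X).
\end{align*}
Under the full policy, every word $w$ over $\{a,b,g\}$ is a revealing observation.
View the entries $u_w(p_i)$ as $k+1$ registers, whose maximum is $U^*(w)$.
The event $a$ adds $c$ to register $0$, the event $b$ rotates the registers, and $g$ copies register $0$ into all of them.
In addition, each of these events adds one to every register.
\hfill$\Box$
\end{example}

\section{Size of Delay Observers}

In this section, we find the threshold accuracy of a delay observer with a given number of counters.

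\subsection{Observers with Stretched Delay}

\begin{definition}\label{obs}
Let $\rho\ge1$.
A \emph{$(K,\rho)$-observer} for $G$ and $\Omega$ is a deterministic automaton that reads observations and has outputs $\mathsf O$ and $\mathsf T$.
After $w$, it must output $\mathsf O$ if $U(w')\le K$ for all prefixes $w'$ of $w$, and $\mathsf T$ if $U(w)>\rho K$.
\end{definition}

The delay observer of \cite{WBYY}, with its verification function, performs this task for $\rho=1$.
Definition \ref{obs} places no restriction on what the states of an observer record.

We need some terminology for one step of \eqref{gamma}.
Suppose that $v=\Gamma(u,e,\theta)$ is finite and that its domain is a nonempty subset of $X_S$.
For each $x$ in this domain, fix a path attaining $v(x)$.
If the path is a single $e$-transition from $x'$, call $x$ \emph{direct}, with \emph{source} $x'$; then $v(x)=u(x')+1$.
Otherwise call $x$ \emph{indirect}; then $v(x)=v(x')+1$ for the state $x'$ preceding $x$ on the path, its \emph{predecessor}.
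If $u$ is zero, we regard all sources as a single source of value $0$.
A step with $j$ distinct sources has at most $n-j$ indirect states.
Hence a step that carries many values forward can add only a few unobserved events to them.

\subsection{Forest Sketch}

\begin{lemma}\label{sketch}
Let $1\le k\le n-1$ and $\rho>(n-1)/k$.
There are $O(K^k\log^{4n+1}K)$ objects, called sketches, each representing a vector $\tilde u$, and a deterministic update rule with the following properties.
\begin{itemize}
\item[i)] The update on $(e,\theta)$ is defined whenever $v=\Gamma(\tilde u,e,\theta)$ has nonempty domain and entries at most $K$. The new vector has the same domain as $v$ and is at most $v$.
\item[ii)] After any sequence of updates from the start, the exact vector $u$ for that sequence satisfies $\tilde u\le u\le\rho\tilde u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D\ge2$ be an integer constant, chosen below.
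Let $L$ be the number of binary digits of $K$, and put $\Lambda=8n^2LD$.

(\underline{Construction}):
A zero vector is stored by its domain.
Any other sketch consists of a clock $d$, a forest of at most $k$ rooted trees, and a nonnegative integer \emph{anchor} for each tree.
Each state $x$ of the domain marks one node, and every leaf is marked.
If $x$ marks the node $z$ in a tree with anchor $A$, then
\[
\tilde u(x)=A+d+\dep(z),
\]
where $\dep$ denotes depth.
Let $\hei(z)$ be the greatest distance from $z$ to a leaf below it.
Call a node \emph{key} if it is marked or has at least two children; there are at most $2n$ key nodes.
Let $J(z)$ be the number of integers $j\ge0$ with $2^j\le\hei(z)/\Lambda$.
Call a key node \emph{rough} if $2^{J(z)}$ does not divide $\dep(z)$.

When $v$ is nonzero, the update has three steps.
\begin{enumerate}
\item If there are at most $k$ sources, begin a new \emph{epoch}. Set $d=0$ and replace the forest by one isolated root for each source, with the value of that source as anchor.
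\item Increase $d$ by one. Put each direct state on the node of its source, erase the old marks, and delete all subtrees without marks. Then, in increasing order of $v$, put each indirect state on a new child of the node of its predecessor. The sketch now represents $v$.
\item If $d\ge D$, round each anchor down to a multiple of $2^{\lfloor\log_2(d/D)\rfloor}$. Then apply the following two operations, in a fixed order of priority, until neither applies.
\end{enumerate}

\emph{Prune.}
If there are at least $k$ non-root leaves, delete them all and move their marks to their parents.

\emph{Split.}
Take a rough node $z$ of least depth.
Let $\delta=\dep(z)\bmod2^{J(z)}$, and let $z'$ be the ancestor of $z$ at distance $\delta$.
No node strictly between them is key, since it would be rough and less deep.
Replace the path from $z'$ to $z$ by one copy for each child of $z$, attach that child to the end of its copy, and move the marks of $z$ to $z'$.
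A rough node has positive height, so it has between $1$ and $n$ children.
The other key nodes keep their depths and heights.

Step 3 only lowers entries, and it terminates by the potential argument below.
This gives i) and, by monotonicity, $\tilde u\le u$.
The clock, the anchors and the depths all lie in $[0,K]$.

(\underline{Accuracy}):
The \emph{loss} of an operation is the largest amount by which it lowers an entry.
Let $\dep_j(z)$ be the $j$th binary digit of $\dep(z)$, and define
\begin{align*}
\Psi(z)&=\textstyle\sum_{j=0}^{L-1}\dep_j(z)\min\{2^j,\hei(z)/\Lambda\},\\
\Phi&=(\text{number of edges})+4n\textstyle\sum_{z\text{ key}}\Psi(z).
\end{align*}
Then $\Phi\ge0$, with equality when an epoch begins, and $\Psi$ vanishes at leaves.

In Step 2, placing the direct states and deleting subtrees creates no key node and raises no height, so $\Phi$ does not increase.
Adding a child to a marked node adds one edge, raises heights by at most one, and creates no key node except the new leaf.
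It therefore raises $\Phi$ by at most $1+8n^2L/\Lambda=1+1/D$.

Prune has loss one, removes at least $k$ edges and raises no height.
Any node that it makes key had a single child and is now a leaf.
Thus $\Phi$ falls by at least $k$.

Split has loss at most $\delta$ and adds at most $(n-1)\delta$ edges.
It removes the term $\Psi(z)$, to which the lowest $J(z)$ digits contribute exactly $\delta$.
The only possible new key node is $z'$.
If $z'$ is new, then $\hei(z')=\hei(z)+\delta$, and so
\[
\Psi(z')\le\Psi(z)-\delta+L\delta/\Lambda\le\Psi(z)-\delta/2 .
\]
In either case $\Phi$ falls by at least $2n\delta-(n-1)\delta\ge k\delta$.

Consider an epoch that has lasted $d$ updates.
If $d<D$, it has no loss.
Otherwise, note that every update after the first has at least $k+1$ sources, so at most $(n-k-1)d+k$ children have been added.
The total loss of Prune and Split is at most $(1+1/D)/k$ times this number.
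Anchors change only when $d=2^jD$ with $j\ge1$, and then by at most $2^{j-1}$, for a total loss of at most $d/D$.
The loss of the epoch is therefore at most $\kappa d$, where
\[
\kappa=\Big(1+\frac1D\Big)\Big(\frac{n-k-1}{k}+\frac1D\Big)+\frac1D .
\]

Suppose that $T$ updates have passed since $u$ and $\tilde u$ were last zero.
By the two properties of $\Gamma$, losses accumulate at most additively, so $u\le\tilde u+\kappa T$.
The sum of the clock and the least anchor does not fall in Step 1, rises by at least one in Step 2, and loses at most $T/D$ in total in Step 3.
Hence $\tilde u\ge(1-1/D)T$, and
\[
u\le\Big(1+\frac{\kappa}{1-1/D}\Big)\tilde u .
\]
The factor tends to $(n-1)/k$ as $D\to\infty$.
We fix $D$ so that it is at most $\rho$, which proves ii).

(\underline{Size}):
For $d<D$ the forest has bounded size, which gives $O(K^k)$ sketches.
Fix $d$ with $D\le d\le K$.
Each anchor has at most $3DK/d$ possible values.
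The roots and key nodes, with their marks and ancestor relation, can be arranged in $O(1)$ ways, and the forest is then determined by their depths.
There are at most $k-1$ non-root leaves, each of depth at most $nd$.
Their depths determine $\dep(z)+\hei(z)$ for every other key node $z$.
Given $J=J(z)\le L$, we have $\hei(z)<2^J\Lambda$ and $2^J\mid\dep(z)$, which leaves at most $\Lambda$ values for $\dep(z)$.
The number of these sketches is thus of order at most
\[
\sum_{d=D}^K\Big(\frac Kd\Big)^kd^{k-1}\big((L+1)\Lambda\big)^{2n}=O(K^kL^{4n+1}).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let $G$ have $n\ge2$ secret states, and let $\Omega$ be a policy of size $|Q|$.
If $1\le k\le n-1$ and $\rho>(n-1)/k$, there is a $(K,\rho)$-observer with $O(|Q|K^k\log^{4n+1}K)$ states.
There is also a $(K,1)$-observer with $O(|Q|K^{n-1})$ states.
\end{theorem}

\begin{proof}
Store the policy state and a sketch, and output $\mathsf O$.
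When $\Gamma(\tilde u,e,\theta)$ has an entry above $K$, move to an absorbing state with output $\mathsf T$.
Since $\tilde u\le u$, this happens only if some exposure exceeds $K$.
As long as it has not happened, $u\le\rho\tilde u\le\rho K$.

For $\rho=1$, store the exact vector instead.
We claim that a nonzero exact vector with $n$ entries has two entries that differ by at most one.
This is clear if some state is indirect or two states share a source.
Otherwise the entries are those of the previous vector, permuted and increased by one, and the claim follows by induction.
So only $O(K^{n-1})$ vectors with entries at most $K$ occur.
\end{proof}

\subsection{Matching Lower Bound}

The next lemma adapts the use of rectangle corners in \cite{YW} to automata without a clock.

\begin{lemma}\label{fool}
Let a complete deterministic automaton over $\Sigma$ have fewer than $\Delta^{|\Sigma|}$ states, where $\Delta$ is a positive integer, and let $\epsilon\in\mathcal D\subseteq\Sigma^*$.
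There are words $\xi_i\in\mathcal D$, $i\in\Sigma$, with $|\xi_i|_i<\Delta$, that all lead to the same state $y$, and such that $y$ lies on a cycle or $\xi_jl\notin\mathcal D$ for some $j,l\in\Sigma$.
\end{lemma}

\begin{proof}
For each state $y$ reached by a word of $\mathcal D$, let $\mu_i(y)$ be the least value of $|\xi|_i$ over such words.
Some $\chi\in\{0,\dots,\Delta-1\}^\Sigma$ differs from all the vectors $\mu(y)$.
Call $y$ \emph{low} if $\mu(y)$ is defined and $\mu(y)\le\chi$.
The initial state is low.

For a low state $y$, take words $\xi_i$ attaining $\mu_i(y)$ and a letter $l$ with $\mu_l(y)<\chi_l$.
If some $\xi_jl\notin\mathcal D$, we are done.
Otherwise the words $\xi_il$ show that the $l$-successor of $y$ is low.
If the latter case always occurs, some low state lies on a cycle.
\end{proof}

\begin{theorem}\label{lower}
Let $1\le k\le n-2$ and $1\le\rho<(n-1)/k$.
There is $C>0$ such that, for all large $K$, every $(K,\rho)$-observer for $G_{n,k}$ and the full policy has at least $CK^{k+1}$ states.
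This holds even if it is required to be correct only on $\{a,b,g\}^*$.
\end{theorem}

\begin{proof}
Since $(n-1)/k=1+c/k$, we can fix an integer $\lambda$ such that $1+c\lambda/(k\beta)>\rho$, where $\beta=\lambda+k+1$.
Encode $i\in\Sigma=\{0,\dots,k\}$ by the block $b^ia^\lambda b^{k+1-i}$.
By Example \ref{ex1}, a word $\xi\in\Sigma^*$ adds $\beta|\xi|+c\lambda|\xi|_i$ to register $i$.
For a small $\gamma>0$, put $T=\lfloor\gamma K\rfloor$ and $\Delta=\lfloor\gamma T\rfloor$.
Suppose that the observer has fewer than $\Delta^{k+1}$ states.

(\underline{One phase}):
Start from any observer state reached on $\{a,b,g\}^*$, and apply Lemma \ref{fool} to the words of length at most $T$.
If some $\xi_j$ has length $T$, then $|\xi_j|_i\ge(T-\Delta)/k$ for some $i\ne j$, and we put $\xi^-=\xi_i$ and $\xi^+=\xi_j$.
Otherwise the common state lies on a cycle.
We then put $i=0$ and $\xi^-=\xi_0$, and obtain $\xi^+$ by appending sufficiently many rounds of the cycle.

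Follow both words by $b^ig$, which copies register $i$ into all registers.
The two resulting phases lead to the same observer state.
They take equal registers to equal registers, and raise them by at most $g^-$ and at least $g^+$, respectively, where
\[
g^-=\beta T+c\lambda\Delta+n,\qquad g^+=\beta T+c\lambda(T-\Delta)/k .
\]
During the phase built from $\xi^-$, no register exceeds the common starting value by more than $n\beta T+n$.

(\underline{Concatenation}):
Initially all registers equal $1$.
Let $M$ be the largest integer with $1+Mg^-+n\beta T+n\le K$.
Repeating the construction $M$ times gives observations $w^-$ and $w^+$ that lead to the same observer state.
All prefixes of $w^-$ have $U^*\le K$, while $U^*(w^+)\ge Mg^+$.
For large $K$,
\[
Mg^-\ge(1-O(\gamma))K,\qquad \frac{g^+}{g^-}\ge1+\frac{c\lambda}{k\beta}-O(\gamma).
\]
For a sufficiently small fixed $\gamma$ we obtain $U^*(w^+)>\rho K$, so the common state must output both $\mathsf O$ and $\mathsf T$.
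Hence the observer has at least $\Delta^{k+1}$ states.
\end{proof}

By Theorems \ref{upper} and \ref{lower}, the worst-case exponent of $K$ is exactly $\lceil(n-1)/\rho\rceil$ whenever $1<\rho<n-1$ and $(n-1)/\rho$ is not an integer.
For $\rho=1$ and $n\ge3$, taking $k=n-2$ shows that the worst-case size has order exactly $K^{n-1}$.

\begin{example}
With $13$ secret states, an exact observer needs order $K^{12}$ states in the worst case.
For every $\rho$ strictly between $2$ and $2.4$, the optimal size is $K^{6+o(1)}$.
For $\rho$ strictly between $2.4$ and $3$, it is $K^{5+o(1)}$.
\hfill$\Box$
\end{example}

\begin{remark}
The bound $O(2^{2|X|})$ stated for the delay observer in \cite{WBYY} therefore cannot be uniform in $K$.
Theorem \ref{lower} concerns the size of observers.
It does not bound the time needed to decide $K$-delayed opacity by other means.
\end{remark}

\section{Size of Sensor Activation Policies}

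Write $\Omega\subset\Omega'$ if the decision of $\Omega'$ contains that of $\Omega$ after every string of $E^*$, strictly after at least one.
The synthesis problem of \cite{WBYY} is the following.

\begin{problem}\label{prob}
Find a $K$-delayed opaque policy $\Omega$ that is \emph{maximal}, meaning that no $K$-delayed opaque $\Omega'$ satisfies $\Omega\subset\Omega'$.
\end{problem}

\subsection{Greedy Policies}

Call a decision $\theta$ \emph{viable after $(u,e)$} if the later decisions can be chosen, as functions of the later observed events, so that $\Gamma(u,e,\theta)$ and all subsequent vectors have entries at most $K$.
By monotonicity, a viable decision remains viable when entries of $u$ are lowered.

\begin{definition}
A policy is \emph{$K$-greedy} if, for every observation $we$ (including the initial one), no decision strictly containing $\theta(we)$ is viable after $(u_w,e)$.
\end{definition}

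Such a policy never leaves sensors off if it could add them and still guarantee delay $K$.
This is the selection rule of \cite[Algorithm 3]{WBYY}.
We now keep this requirement but allow the actual delay to be $\lfloor\rho K\rfloor$.

\begin{theorem}\label{greedy}
The following statements hold.
\begin{itemize}
\item[i)] Let $G$ have $n\ge2$ secret states and admit a $K$-delayed opaque policy. If $1\le k\le n-1$ and $\rho>(n-1)/k$, there is a $K$-greedy, $\lfloor\rho K\rfloor$-delayed opaque policy of size $O(K^k\log^{4n+1}K)$. Moreover, Problem \ref{prob} has a $K$-greedy solution of size $O(K^{n-1})$.
\item[ii)] If $1\le k\le n-2$ and $1\le\rho<(n-1)/k$, there is $C>0$ such that, for all large $K$, every $K$-greedy, $\lfloor\rho K\rfloor$-delayed opaque policy for $G_{n,k}$ has size at least $CK^{k+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
i) The policy stores a sketch and its current decision.
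On observing $e$, it chooses an inclusion-maximal decision viable after $(\tilde u,e)$ and updates the sketch.
A viable decision exists initially by assumption.
One continues to exist because the previous decision was viable and the sketch only lowers entries.
After an observation that $G$ cannot produce, the policy decides $E_o$ forever.
By Lemma \ref{sketch}, all exposures are at most $\rho K$.
Since $\tilde u\le u$, every decision viable after $(u,e)$ is viable after $(\tilde u,e)$, so the policy is $K$-greedy.

With exact vectors in place of sketches, the policy is $K$-delayed opaque, and it has size $O(K^{n-1})$ by the count in Theorem \ref{upper}.
Suppose that a $K$-delayed opaque policy strictly contained it, and take a shortest string after which their decisions differ.
Both policies have made the same observation there, and $G$ can produce it, since otherwise our decision would be $E_o$.
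The larger decision is then viable, which contradicts greediness.

ii) Give output $\mathsf O$ to the policy states with decision $E_o$, and make all other states absorbing with output $\mathsf T$.
Let $w\in\{a,b,g\}^*$.
If all prefixes of $w$ have $U^*\le K$, then by induction $E_o$ is viable at each of them, because monitoring nothing afterwards puts $o$ in the estimate.
The greedy policy thus decides $E_o$ along $w$, and the output is $\mathsf O$.
Conversely, if the output is $\mathsf O$, then $U^*(w)=U(w)\le\rho K$.
Theorem \ref{lower} now applies.
\end{proof}

\subsection{Arbitrary Maximal Policies}

A maximal policy need not be greedy.
It may hide an event long before the deadline, provided that its later decisions make this necessary.
We construct a system in which the hidden clock can run much faster once the secret has been concealed.
The policy must then conceal it again soon, which makes an early first concealment redundant.

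Let $n\ge165$, $d=n-163$ and $m=d+39$.
The system $H_n$ has one non-secret state $o$ and the $n$ secret states
\[
z_0,z_1,\dots,z_m,\quad f_1,\dots,f_{120},\quad p_0,\ p_1,\ \nu .
\]
Its initial states are $z_1$ and $\nu$.
We call $z_1,\dots,z_m$ the \emph{chain}.
The only unobservable event is $\tau$, and $E_o=A\cup\{q,t\}$, where $A=\{a_{ij}:1\le i,j\le d\}\cup\{\mathit{shift},\mathit{cut}\}$.
For $1\le j,l\le d$, with $[\cdot]$ denoting an indicator, put
\[
\mathrm{in}_j(l)=l+39[l>j],\qquad\mathrm{out}_j(l)=l+39[l\ge j].
\]
The transitions are
\begin{align*}
\tau&: z_1\to\dots\to z_m,\quad f_1\to\dots\to f_{120},\\
a_{ij}&: z_{\mathrm{out}_i(l)}\to z_{\mathrm{in}_j(l)}\quad(1\le l\le d),\\
\mathit{shift}&: z_{i+1}\to z_i\quad(1\le i<m),\\
\mathit{cut}&: z_1\to z_1,\\
q&: z_1\to p_1,\quad p_0\to p_1,\quad z_0\to z_1,\quad o\to z_1,\\
t&: p_1\to p_0,\quad z_m\to z_0,\quad o\to z_0,\quad\nu\to o,
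\end{align*}
together with three further families:
\begin{itemize}
\item $t$ leads from every state to $\nu$;
\item each event of $A$ leads from every state except $\nu$ to $\nu$;
\item each event of $E_o$ leads from $o$ and from $f_{120}$ to $f_1$.
\end{itemize}
Inspecting the transitions into $\nu$ and $o$ gives two facts, valid for every policy and every observation $w$.
\begin{itemize}
\item[(F1)] $\nu\notin\Est(w)$ if and only if $w$ ends in $q$ and $A\cup\{t\}\subseteq\theta(w)$.
\item[(F2)] $w$ is non-revealing if and only if $t\notin\theta(w)$, or $w=w't$ with $\nu\in\Est(w')$.
\end{itemize}
In particular, monitoring nothing is $K$-delayed opaque, so Problem \ref{prob} has a solution for every $K$.

An observation under the full policy is a \emph{storage word} if it lies in $A^*$.
It is a \emph{query word} if it is a storage word followed by a nonempty prefix of $qtqt\cdots$.
Both kinds are revealing under the full policy.

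\begin{lemma}\label{force}
Let $\Omega$ solve Problem \ref{prob} for $H_n$ and decide $E_o$ at every proper prefix of $w$.
Then it also decides $E_o$ at $w$, provided that
\begin{itemize}
\item[i)] $w$ is a storage word with $U^*(w)\le\frac23K-2n$, or
\item[ii)] $w$ is a query word with $U^*(w)\le K-\frac{2K}{m+1}-2n$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $B=E_o\setminus\theta(w)$ is nonempty.
By the \emph{projection} of a string we mean the string with all $\tau$ erased.
Let $\Omega'$ decide $E_o$ after strings with projection $w$, and decide as $\Omega$ after all other strings.
This is a policy, since it sees every event needed to simulate $\Omega$ and to recognize $w$.
As $\Omega\subset\Omega'$, some $\sigma\in\mathcal L(H_n)$ has exposure above $K$ under $\Omega'$.
Call a prefix of $\sigma$ \emph{exceptional} if it is revealing under $\Omega'$ but not under $\Omega$.
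One of the $K+1$ longest prefixes is exceptional.

(\underline{Exceptional prefixes}):
We claim that the $\Omega'$-observation of an exceptional prefix is $w$, $wt$ or $wqt$, with $t\notin B$ in the last case.
By (F1) and (F2), being revealing depends only on the last two observed events and the last two decisions.
These agree under the two policies unless the $\Omega'$-observation is $w$, $we$, or $wee'$ with $e\in B$.
In the latter two cases the current decisions agree, and they contain $t$ if the prefix is exceptional.
The second clause of (F2) must then hold under $\Omega$.
It fails at $w$, which is a storage or query word.
So the case $we$ requires $e=t\notin B$.
The case $wee'$ requires $e'=t\notin B$, and also $e=q$ for the prefix to be revealing under $\Omega'$.
This proves the claim.

In each case, all earlier observations are revealing under $\Omega'$.
Hence all prefixes of $\sigma$ are revealing under $\Omega'$, and $|\sigma|\ge K$.

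(\underline{Shape of $\sigma$}):
Fix a run on $\sigma$.
It avoids $o$, and therefore all $f_i$.
By (F1) and (F2), every $t$ in the projection of $\sigma$ immediately follows a $q$.
So the run never enters $z_0$, and it ends if it is ever at $\nu$.
Thus it moves in the chain on events of $A\cup\{\tau\}$, then possibly alternates between $p_1$ and $p_0$ on $q$ and $t$, and possibly takes one final step to $\nu$.

Write $\sigma=\sigma_0\sigma_1$, where $\sigma_0$ is the longest prefix with projection $w$.
Then $|\sigma_0|<U^*(w)$, so
\begin{equation}\label{long}
|\sigma_1|>K-U^*(w).
\end{equation}
Let $\sigma'$ be the longest exceptional prefix, and let $v$ be the projection of the rest of $\sigma$.
The event $t$ is monitored at $\sigma'$.
By the claim and the shape of the run, the projection of $\sigma'$ therefore extends $w$ by at most four events (at worst $qtq$ and one event of $A$).
So $\sigma_1$ contains at most $|v|+4$ events of $E_o$.

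(\underline{A faster run}):
Some string with the same $\Omega$-observation as $\sigma'$ reaches $o$.
Extend it by any path from $o$ whose projection is a prefix of $v$.
Such a path cannot begin with $\tau$.
Each new prefix thus has the $\Omega$-observation of a prefix of $\sigma$ longer than $\sigma'$, and is revealing under $\Omega$.
Since $\Omega$ is $K$-delayed opaque, the path has length at most $K$.

In case i), use the path that traverses $f_1,\dots,f_{120}$ once for each event of $v$.
It gives $|v|\le K/120$.
An event of $A$ moves a run back along the chain by at most $39$ positions, and $\tau$ moves it forward by one.
Hence
\[
|\sigma_1|\le40(|v|+4)+m\le K/3+2n,
\]
which contradicts \eqref{long}.

In case ii), $\sigma_1$ contains no $\tau$, and $v$ alternates between $q$ and $t$ except possibly at its last event.
Use the path from $o$ that circles through $z_0,z_1,\dots,z_m$.
It takes $m$ steps for each $q$ and one for each $t$, so $(m+1)(|v|-2)/2\le K$.
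Then $|\sigma_1|\le2K/(m+1)+6$, which again contradicts \eqref{long}.
\end{proof}

\begin{theorem}\label{all}
For every $n\ge165$ there is $C>0$ such that, for all large $K$, every solution of Problem \ref{prob} for $H_n$ has size at least $CK^{n-164}$.
\end{theorem}

\begin{proof}
(\underline{Exposures of storage words}):
Under the full policy, say that a storage word has \emph{level} $\ell$ if its entry at $z_i$ is $\ell+i-1$ for $1\le i\le m$.
The empty word has level $1$.
Encode $\xi=j_1\cdots j_T\in\{1,\dots,d\}^*$ as $a_{j_0j_1}a_{j_1j_2}\cdots a_{j_{T-1}j_T}$, with $j_0=1$.
Let $F_l(\xi)$ be the greatest length of a nondecreasing subsequence of $\xi$ with values at most $l$.
If $\xi$ is appended to a word of level $\ell$, the entry at $z_{\mathrm{out}_{j_T}(l)}$ becomes
\begin{equation}\label{entry}
\ell+38+l+|\xi|+39F_l(\xi).
\end{equation}
This follows by induction on $|\xi|$.
Indeed, on $a_{ij}$ the state $z_{\mathrm{out}_j(l)}$ is reached exactly from the states $z_{\mathrm{out}_i(l')}$ with $l'\le l$, in $1+l-l'+39[l'\le j\le l]$ steps, and
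\[
F_l(\xi j)=\max_{l'\le l}\big(F_{l'}(\xi)+[l'\le j\le l]\big).
\]

To \emph{select} $l$, append $\mathrm{out}_{j_T}(l)-1$ shifts and one cut.
Entries increase strictly along the chain, so each of these events carries the selected entry along and adds exactly one to it.
The resulting word again has a level.
A \emph{phase}, consisting of $\xi$ and the selection of $l$, thus raises the level by $|\xi|+39F_l(\xi)$ plus a term in $[1,2m]$ that depends only on $l$ and $j_T$.
During the phase, $U^*\le\ell+40|\xi|+O(1)$.

(\underline{One phase}):
For a small $\gamma>0$, put $Z=\gamma K$, $\Delta=\lfloor\gamma Z\rfloor$, $\eta=3/d$, and
\[
B_l=\lfloor\eta Z(1+\eta)^{l-1}\rfloor,\qquad Y_l=B_1+\dots+B_{l-1}.
\]
Then $Y_{l+1}\le Z((1+\eta)^l-1)$, and in particular
\[
2Y_{d+1}\le2(\exp(3)-1)Z\le39Z .
\]
Let $\mathcal D$ consist of the words $\xi$ with $|\xi|_l\le B_l$ for all $l$.
Let $\pi$ be the nondecreasing word with $B_{l-1}$ copies of $l$ for $l=2,\dots,d$.
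For $\xi\in\mathcal D$ we have $|\pi\xi|\le39Z$ and
\begin{equation}\label{lis}
F_l(\pi\xi)=Y_l+|\xi|_l .
\end{equation}
For the lower bound in \eqref{lis}, take the letters of $\pi$ that are at most $l$, followed by the letters $l$ of $\xi$.
For the upper bound, a nondecreasing subsequence uses values at most $l'$ in $\pi$ and values in $[l',l]$ in $\xi$, for some $l'\le l$.
Its length is then at most $Y_{l'}+B_{l'}+\dots+B_{l-1}+|\xi|_l=Y_l+|\xi|_l$.

Let $\Omega=(R,\Theta)$ be a solution, and suppose that
\begin{equation}\label{small}
|Q|\,d\,(Y_{d+1}+2)<\Delta^d .
\end{equation}
From any state of $R$, read the encoding of $\pi$.
Consider the automaton that then reads $\xi$ and records the state of $R$, the last letter of $\pi\xi$, and $\min\{|\xi|,Y_{d+1}+1\}$.
No word of $\mathcal D$ leads it to a state on a cycle.
By Lemma \ref{fool}, there are a letter $l$ and words $\xi^-,\xi^+\in\mathcal D$ leading to the same state, with $|\xi^-|_l<\Delta$ and $|\xi^+|_l=B_l$.

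The phases $\pi\xi^\pm$, each followed by the selection of $l$, lead $R$ to the same state.
By \eqref{entry} and \eqref{lis}, they raise the level by amounts $g^\pm$ with
\[
g^+-g^-\ge39(B_l-\Delta),\qquad g^+\le39Z(1+\eta)^l+2m .
\]
Since $\eta/(1+\eta)=3/(d+3)$, for large $K$ we get
\begin{equation}\label{gap}
g^+-g^-\ge\Big(\frac3{d+3}-2\gamma\Big)g^+ .
\end{equation}

(\underline{Concatenation}):
Starting from the empty word, append such pairs of phases for as long as all prefixes of both words satisfy $U^*\le\frac23K-2n$.
We obtain storage words $w^\pm$, of levels $\ell^-\le\ell^+$, that lead $R$ to the same state.
A phase exceeds its starting level by only $O(\gamma K)$, so $\ell^+\ge(\frac23-O(\gamma))K$.
Summing \eqref{gap} gives $\ell^+-\ell^-\ge(\frac2{d+3}-O(\gamma))K$.
As $m+1>d+3$, we can fix $\gamma$ so that, for all large $K$,
\[
\ell^+-\ell^-\ge\frac{2K}{m+1}+2n+1 .
\]

Let $v$ be the prefix of $qtqt\cdots$ of length $K+1-\ell^+$.
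For each nonempty prefix $v'$ of $v$, we have $U^*(w^\pm v')=\ell^\pm+|v'|$.
By Lemma \ref{force} and induction, $\Omega$ decides $E_o$ at every prefix of $w^+$ and of $w^-v$.
Since $w^-$ and $w^+$ lead to the same policy state, it also decides $E_o$ at every prefix of $w^+v$.
Then $U(w^+v)=K+1$, contradicting $K$-delayed opacity.
Hence \eqref{small} fails, and $|Q|\ge CK^{d-1}=CK^{n-164}$.
\end{proof}

\section{Conclusion}

For fixed nondeterministic systems with $n$ secret states, large $K$ and $1\le k\le n-2$, the threshold stretch for $k$ counters is $(n-1)/k$, both for delay observers and for greedy policies.
Without stretching, the two constructions of \cite{WBYY} can be reduced to order $K^{n-1}$ states and, in the worst case, no further.
Choosing a different maximal policy can lower the worst-case exponent by at most an absolute constant.
We have not optimized that constant, and we do not know whether it can be zero.
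The behaviour exactly at the thresholds, and the necessity of the logarithmic factors, also remain open.

\end{document}
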